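# A short route to projectively equivariant layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bökman, Flinth and Kahl showed that the fixed points of a projective representation are the lines on which a lift acts through a character. This classifies the projectively equivariant linear layers of a neural network. We give a shorter, self-contained proof in the same generality. The fixed point theorem follows from a single chain of equivalences, by restricting the lift to a line. The passage from layers to fixed points, which is the technical part of the original argument, follows by normalizing one output coordinate. It needs no eigenvalue problems, orthogonal complements or case distinctions.

---

Some data are only defined up to scale, such as image points in homogeneous coordinates and quantum states. A linear layer acting on such data only needs to respect a symmetry up to a scalar. At first sight, this scalar may depend arbitrarily on both the input and the group element.

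The main theorem of Bökman, Flinth and Kahl (2023, Theorem 1.15), together with the lemma preceding it, shows that there is much less freedom. The scalar is independent of the input, and it is a character as a function on a covering group. We refer to their paper as BFK.

We reprove both statements from the definitions. For the main theorem (Theorem 1.6), we regard a projective point as a one-dimensional vector space. The character is then the restriction of the lift to that space, so it does not have to be constructed and checked. For the lemma (Lemma 1.5), we only look at inputs whose output lies in a fixed affine hyperplane, where the unknown scalar can be read off.

The original proof of the theorem is already short, and our version streamlines the same classical observation. The larger saving is in the lemma. Section 1.2 compares the arguments, and Appendix A explains our conventions.

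## 1 Projective equivariance

Let $\mathbb F$ be a field and $\mathbb F^\times$ its multiplicative group. Vector spaces are over $\mathbb F$ and may have any dimension.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathbb Fx$ | Span of the vector $x$ | $\mathrm P(V)$ | Set of lines in $V$ |
| $\widehat\rho$ | Linear representation | $\rho$ | Projective representation |
| $\varphi$ | Covering map | $H^*$ | Characters of $H$ |

*Table 1: Notation.*

A *line* is a one-dimensional subspace. The equivalence class of a vector $x\neq0$ under rescaling is the line $\mathbb Fx$ without its origin. We therefore take the projective space $\mathrm P(V)$ to be the set of lines in $V$.

A map $M\in\mathrm{GL}(V)$ sends a subspace $v$ to its image $Mv$, which is unchanged if $M$ is rescaled. This defines the action of $\mathrm{PGL}(V)=\mathrm{GL}(V)/\mathbb F^\times$ on subspaces, and in particular on $\mathrm P(V)$.

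**Definition 1.1.** A *linear representation* of a topological group $H$ is a homomorphism $\widehat\rho:H\to\mathrm{GL}(V)$ whose orbit maps $h\mapsto\widehat\rho(h)x$ are continuous. Here each line $\mathbb Fx$ carries the topology of $\mathbb F$. A *projective representation* of a group $G$ is a homomorphism $\rho:G\to\mathrm{PGL}(V)$.

**Example 1.2.** A pinhole camera represents a line in $\mathbb R^3$ by its intersection with the image plane $x_3=1$. Proportional vectors in that plane are equal, so the scale ambiguity disappears. The plane misses the lines parallel to it, but it still spans $\mathbb R^3$, so a linear map is determined by its values there. These two properties are behind the proof of Lemma 1.5.

### 1.1 Projectively equivariant linear maps

**Definition 1.3.** A *character* of $H$ is a continuous homomorphism $\varepsilon:H\to\mathbb F^\times$. We write $H^*$ for the group of characters.

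**Definition 1.4.** A *covering map* is a continuous surjective homomorphism $\varphi:H\to G$ that is a local homeomorphism at the identity. A *lift* of $\rho:G\to\mathrm{PGL}(V)$ along $\varphi$ is a linear representation $\widehat\rho:H\to\mathrm{GL}(V)$ such that $\widehat\rho(h)$ belongs to the class $\rho(\varphi(h))$ for every $h\in H$.

Let $\rho_0$ and $\rho_1$ be projective representations of $G$ on $V$ and $W$. A linear map $A:V\to W$ is *projectively equivariant* if

$$\rho_1(g)A\ell=A\rho_0(g)\ell\qquad\text{for all } g\in G,\ \ell\in\mathrm P(V), \tag{1}$$

as subspaces of $W$.

If $M_i$ represents $\rho_i(g)$, then the operator $A\mapsto M_1AM_0^{-1}$ is determined by $g$ up to a scalar. Its class $\rho(g)$ defines the *induced* projective representation on $\mathrm{Hom}(V,W)$.

**Lemma 1.5.** *A non-zero linear map $A:V\to W$ is projectively equivariant if and only if the induced representation fixes the line $\mathbb FA$.*

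*Proof.* Fix $g$ and put $B=M_1AM_0^{-1}\neq0$. After replacing $\ell$ by $M_0^{-1}\ell$, condition (1) for this $g$ reads $B\ell=A\ell$ for all lines $\ell$. This clearly holds if $\mathbb FB=\mathbb FA$.

Conversely, assume that it holds. Choose $u\in V$ and a linear functional $f$ on $W$ with $f(Au)=1$. Take any $y$ with $f(Ay)=1$, and write $By=cAy$. The functional $f$ vanishes on $A(y-u)$, and hence on its multiple $B(y-u)$. Therefore

$$c=f(By)=f(Bu).$$

So $B=f(Bu)A$ on the set of all such $y$. This set is $u+\ker(f\circ A)$, which spans $V=\mathbb Fu+\ker(f\circ A)$. Hence $\mathbb FB=\mathbb FA$. $\square$

It remains to find the fixed lines of a projective representation $\rho$ on an arbitrary vector space $\mathcal V$, that is, the solutions $v\in\mathrm P(\mathcal V)$ of

$$\rho(g)v=v\qquad\text{for all } g\in G. \tag{$\mathrm{Proj}_G$}$$

For a lift $\widehat\rho$ and a character $\varepsilon\in H^*$, put

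$$U^\varepsilon=\{x\in\mathcal V:\ \widehat\rho(h)x=\varepsilon(h)x\text{ for all }h\in H\}.$$

We can now state the main theorem. Its proof does not use the lemma.

**Theorem 1.6** (BFK). *Let $\rho:G\to\mathrm{PGL}(\mathcal V)$ be a projective representation with a lift $\widehat\rho$ along a covering map $\varphi:H\to G$. For $v\in\mathrm P(\mathcal V)$, the following are equivalent:*

*(i) $v$ solves $(\mathrm{Proj}_G)$.*

*(ii) $v=\mathbb Fx$ for some $x\in U^\varepsilon$ and some $\varepsilon\in H^*$.*

*Proof.* Since $\widehat\rho(h)$ represents $\rho(\varphi(h))$ and $\varphi$ is onto,

$$\text{(i)}\iff\widehat\rho(h)v=v\text{ for all }h\in H\iff\widehat\rho\text{ restricts to a representation on }v.$$

In a basis $x$ of the line $v$, a representation on $v$ is a continuous homomorphism into the invertible $1\times1$ matrices, that is, a character. So the last condition is (ii). $\square$

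Together, the two results classify the layers.

**Corollary 1.7.** *Given any lift of the induced representation on $\mathrm{Hom}(V,W)$, the set of projectively equivariant linear maps is $\bigcup_{\varepsilon\in H^*}U^\varepsilon$.*

*In particular, suppose that $V$ and $W$ are finite-dimensional and that $\rho_0,\rho_1$ have lifts $\widehat\rho_0,\widehat\rho_1$ along $\varphi$. Then $A$ is projectively equivariant if and only if there is an $\varepsilon\in H^*$ with*

$$\widehat\rho_1(h)A=\varepsilon(h)A\widehat\rho_0(h)\qquad\text{for all }h\in H.$$

*Proof.* The zero map satisfies all the conditions. For $A\ne0$, apply Lemma 1.5 and then Theorem 1.6 with $v=\mathbb FA$. For the second statement, use the lift $\widehat\rho(h)A=\widehat\rho_1(h)A\widehat\rho_0(h^{-1})$, whose matrix entries are continuous in $h$. $\square$

**Remark 1.8.** Beyond the definitions, the proof of Theorem 1.6 uses two facts, and neither can be avoided.

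The first is that a representation on a line is a character. This is what the theorem asserts when $\dim\mathcal V=1$.

The second is that $\varphi$ is onto. To see that this is needed, let $H$ be trivial and let $G=\mathbb Z_2$ swap the coordinates of $\mathbb F^2$. Every line then satisfies (ii), but the coordinate axes violate (i). No other property of a covering map is used.

### 1.2 Relation to earlier work

The statements above are due to BFK, whose proof is the only one we know of in this setting.

**The theorem.** BFK prove the two implications separately. In one direction, they compute with the quotient maps onto $\mathrm P(\mathcal V)$ and $\mathrm{PGL}(\mathcal V)$. In the other, they observe that the line is preserved, introduce a scalar function on $H$, calculate that it is multiplicative, and note that it is continuous.

We keep their observation that the line is preserved. Restricting to that line handles both directions at once and removes both calculations, because a restriction inherits multiplicativity and continuity. The correspondence between stable lines and characters is classical, and we claim no credit for it. In invariant theory, the non-zero elements of $U^\varepsilon$ are called *semi-invariants* (Humphreys, 1975, §11.4).

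**The lemma.** BFK prove their Lemma 1.14 in an appendix, using two auxiliary claims. They first show by contradiction that an operator having every vector as an eigenvector is scalar. They then reduce the generalized eigenvalue problem $By=cAy$ to that case. For this they split $V$ into $\ker A$ and its orthogonal complement, invert $A$ on the complement, and treat the kernel separately. Our proof replaces all of these steps with the identity $c=f(By)=f(Bu)$.

The underlying fact of linear algebra is well known: one-dimensional spaces of operators are *algebraically reflexive*. The usual textbook argument compares the scalars at $y$, $z$ and $y+z$, with cases according to whether $Ay$ and $Az$ are independent. De Seguins Pazzis (2013, §1.2) derives the closely related classification of locally linearly dependent pairs from duality and a theorem on spaces of rank-one operators. Our argument also compares two vectors and their difference, but the normalization $f(Ay)=1$ removes the cases. This normalization is the standard affine chart of projective geometry.

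## 2 Conclusion

We gave a shorter proof of the main theorem of BFK and of the resulting classification of projectively equivariant linear layers. The scalar in the equivariance relation is independent of the input because it is constant on a spanning affine hyperplane. It is a character because it is a representation on a line. Both arguments work over any field and in any dimension.

## A Technical conventions

**Continuity.** BFK assume that representations are continuous, without fixing a topology on $\mathrm{GL}(V)$. We take $\mathbb F$ to be a topological field. Of the topology on $V$, we only ask that $c\mapsto cx$ be a homeomorphism from $\mathbb F$ onto $\mathbb Fx$ for each $x\neq0$. The map $h\mapsto\varepsilon(h)x$ is then continuous exactly when $\varepsilon$ is, as used in Theorem 1.6.

This assumption holds in $\mathbb F^n$ and in every real or complex Hausdorff topological vector space. Continuity of the orbit maps follows from norm continuity, strong continuity or joint continuity of the action, so all these readings are covered. Weak continuity on a normed space is covered by giving the space its weak topology. Taking all topologies discrete gives the purely algebraic statement over any field.

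**Maps with a kernel.** A non-injective $A$ does not define a map on all of $\mathrm P(V)$. We therefore read (1) as an equality of subspaces, both of which may be $\{0\}$. This agrees with the proof in BFK, which imposes proportionality at every vector, including those in $\ker A$.

It would not suffice to impose (1) only where both sides are non-zero. Let $\mathbb Z_2$ swap the coordinates of $V=\mathbb F^2$ and act trivially on $W=\mathbb F$. Then $A(y_1,y_2)=y_1$ satisfies that weaker condition, but the line $\mathbb FA$ is not fixed.
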